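# Sharp Thresholds for Estimating Mean Lifetime from Heavily Censored Poly-Weibull Data under Subsampling, Truncation and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field reliability data are used to estimate the mean time to failure even though almost no unit has failed. This article determines when that is possible for a lifetime with an unknown number of masked Weibull failure modes whose shapes lie in a known interval $[a,b]$. Among $n$ units, a fraction of order $p\to0$ fails, where $\log n=O(\log^2(1/p))$. A fixed share of the units is at risk throughout an age window. A fraction $\varepsilon$ of the records are outliers, and the estimator sees at most $r$ records, chosen by sequential accept–reject subsampling.

We give an explicit index such that uniformly consistent estimation is possible when the index exceeds $b/a-1$ by a fixed margin, and impossible when it falls short by a fixed margin. If the window starts at age zero, the critical values, each sharp when the other two constraints do not bind, are
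$$n=p^{-(2b/a-1)E(a/(2b-a))},\qquad r=p^{-\pi(b/a-1)},\qquad \varepsilon=p^{(b/a)E(a/b)},$$
where $E$ is the complete elliptic integral of the second kind. For such windows and $n$ polynomial in $1/p$, we also find the minimax rate up to logarithmic factors. If left truncation confines the observed ages to a bounded ratio, no polynomial sample size suffices. One pilot-free design, which favors the earliest failures, attains all of these limits.

**Keywords:** Subsampling Design; Heavy Censoring; Poly-Weibull Model; Minimax Rate; Reliability Analysis.

## 1. Introduction

Massive reliability datasets contain many units and few failures. Ruan et al. (2024) analyze Backblaze hard drive records of which more than 90% are censored, and they estimate a mean time to failure (MTTF) of about $10^6$ hours. This exceeds a century, so the estimate concerns ages far beyond any that were observed.

Their subsampling methods, RDS and RDCS, approximate the full-data maximum likelihood estimator. They belong to a literature that covers logistic regression (Wang et al., 2018), Cox regression with rare events (Keret and Gorfine, 2023), the choice of subsample size (Agassi et al., 2024) and stratification (Wang et al., 2026). These works study the variance of an estimator in a fixed regular model. They do not say how the data requirement for the MTTF grows as the censoring rate tends to one. Ruan et al. (2024) also leave subsampling with outliers as an open problem.

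The main obstacle is that a product can fail in several ways, and the mode that ends most lives may be nearly invisible in early data. The standard description of such masked modes is the poly-Weibull model (Berger and Sun, 1993), which is also used to extrapolate mean survival in medicine (Demiris et al., 2015). We ask how many units must be observed, how many records must be kept, and how clean they must be, before its MTTF can be estimated.

The closest mathematical work concerns extrapolation of analytic functions. Demanet and Townsend (2019) and Batenkov et al. (2019) obtain optimal error exponents under a given bound on the function. Brown and Grabovsky (2024) find the exponent for completely monotone functions, and show that extrapolation in the direction of growth is impossible in that class. Our problem lies in that direction, but the exponents are bounded, the target recedes, and the noise depends on age and on the design. To our knowledge, no sharp threshold was known for it.

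This article makes three contributions, under Assumptions 1 and 2 below.

(i) We find the exact boundary of uniformly consistent estimation, jointly in the sample size, the subsample size, the outlier fraction and the observation window.

(ii) For windows starting at age zero and polynomial sample sizes, we find the minimax rate up to logarithmic factors.

(iii) We give one subsampling algorithm that attains both. With enough clean data observed from age zero, it needs polynomially fewer records than any method that keeps every failure.

Section 2 formulates the problem and gives the algorithm. Section 3 states the main theorems, and Section 4 evaluates the thresholds. Section 5 concludes. All proofs are in the appendix.

## 2. The Subsampling Method for Data with Masked Failure Modes

### 2.1 Notations and Problem Formulation

Fix $0<a<b<\infty$ and put $B=b/a-1$. The lifetime has distribution function $F=1-e^{-H}$, where
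$$H(t)=\sum_{j=1}^k(t/\eta_j)^{\beta_j},\qquad \eta_j>0,\quad \beta_j\in[a,b],$$
and $k$ is finite but unrestricted. The MTTF is $\mu(H)=\int_0^\infty e^{-H(t)}dt$. For a reference age $\tau$, heavy censoring is described by the class
$$\mathcal H_p=\{H:\ p/2\le H(\tau)\le 2p\},\qquad L=\log(1/p)\to\infty .$$

Each unit in the data has an entry age $t_l$ and a planned exit age $t_c$. Their joint law, the *inspection law*, is unknown. Given these ages, the lifetime has law $F$ conditioned to exceed $t_l$. Record $i$ consists of the entry age $t_{il}$, the failure or censoring age $t_i$, and the censoring indicator. The cause of failure is not recorded.

There are $n$ independent records. Each is replaced, with probability $\varepsilon$, by a draw from an arbitrary *outlier law* on records. The quantities $n,\varepsilon$ and the inspection law may vary with $p$.

**Assumption 1.** Let $y(t)=P(t_l<t\le t_c)$. There are constants $y_0>0$, $q_0>1$, $q_1\ge1$ and an age $\tau_0\in[0,\tau/q_0]$, possibly varying with $p$, such that $y\ge y_0$ on $(\tau_0,\tau]$ and $y=0$ outside $(\tau_0/q_1,q_1\tau]$.

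**Assumption 2.** $\log n=O(L^2)$.

Under Assumption 1, the expected fraction of failures among clean records has order $p$. The case $\tau_0=0$ means that a fixed share of the units is watched from installation.

A *procedure with budget $r$*, where $1\le r\le n$, inspects the records in order and retains record $i$ with probability $\pi_i$. This probability may depend on that record, on the previously retained records and their positions, and on independent randomness. At most $r$ records may be retained. The estimates $\hat F$ and $\hat\mu$ are arbitrary functions of the retained records, their positions and the randomness. The definition covers Poisson subsampling with any number of pilot stages. For $r=n$ it covers every estimator.

The two losses are
$$\Delta_F=\sup_t|\hat F(t)-F(t)|,\qquad \Delta_\mu=|\log(\hat\mu/\mu(H))|.$$
"Uniformly" will mean uniformly over $\mathcal H_p$, the inspection laws in Assumption 1, and all outlier laws.

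### 2.2 Early-Failure Subsampling Based Estimator

Write $n=p^{-N}$, $r=p^{-R}$ and $\varepsilon=p^{M}$, with $M=\infty$ if $\varepsilon=0$. Define
$$\psi(v)=\Big[\min\Big\{\frac R2,\ \frac{N-v}2,\ M-v\Big\}\Big]_+,\qquad V_0=1+\frac aL\log\frac{\tau}{\tau_0}\in(1,\infty].$$
At an age where the cumulative hazard is $p^v$, the three terms of $\psi$ describe the relative errors caused by subsampling, by the limited number of failures, and by outliers.

We measure age by $z=L+a\log(\tau/t)$ and write $H(z)$ for $H$ in this coordinate. The window becomes $[L,LV_0)$. Put
$$\Psi(z)=L\psi(z/L),\qquad z_+=\min\{\log n,\log(1/\varepsilon)\},$$
$$w=\tfrac a2\log q_0,\qquad \nabla H(z)=H(z)-H(z+w).$$

> **Algorithm 1 (Three-step algorithm for early-failure subsampling).**
>
> **Subsampling.** Let $r'=r/L^3$. Retain a failure with $z_i\in[L,z_++w]$ with probability $\pi_i=\min\{1,r'e^{z_i}/n\}$. Retain any other record with probability $\pi_i=r'/n$. Stop if $r$ records have been retained.
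>
> **Local estimation.** With sums over retained records, set
> $$\hat Y(t)=\max\Big\{\frac{y_0}2,\ \frac1n\sum_i\frac{1(t_{il}<t\le t_i)}{\pi_i}\Big\},\qquad \hat\nabla(z)=\frac1n\sum_{\text{failures}}\frac{1(z\le z_i<z+w)}{\pi_i\hat Y(t_i)}.$$
>
> **Model fitting.** Let $\mathcal Z=[L,\min\{LV_0-w,z_+\}]$. Choose $\hat H\in\mathcal H_p$ that minimizes, to within 1,
> $$\sup_{z\in\mathcal Z}e^{z+\Psi(z)}|\nabla\hat H(z)-\hat\nabla(z)|.$$
> Return $\hat F=1-e^{-\hat H}$ and $\hat\mu=\mu(\hat H)$.

Over the informative ages, a failure at age $t$ is thus retained with probability proportional to $t^{-a}$, capped at one. The fit can be chosen measurably from a countable dense subclass, and it is arbitrary if $\mathcal Z$ is empty. The algorithm uses $a,b,p,\varepsilon,\tau,\tau_0,y_0$ and $q_0$, but no pilot estimate.

## 3. Theoretical Supports

Let $K(\theta)$ and $E(\theta)$ be the complete elliptic integrals $\int_0^{\pi/2}(1-\theta^2\sin^2s)^{\mp1/2}ds$. For $V>1$, define a positive measure on $[1,V]$ by
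$$d\omega_V(v)=\frac{2V}{\pi}\,\frac{v^{-2}-1+E(1/V)/K(1/V)}{\sqrt{(v^2-1)(V^2-v^2)}}\,dv .$$
The *extrapolation index* of the study is
$$I=\sup_{1<V\le V_0,\ V<\infty}\ \int_1^V\psi\,d\omega_V .$$

### 3.1 The Boundary of Consistent Estimation

**Theorem 1.** *Under Assumptions 1 and 2, the following hold as $p\to0$.*

*(i) If $\liminf I>B$, there is $\gamma>0$ such that Algorithm 1 satisfies $\max\{\Delta_F,\Delta_\mu\}\le p^\gamma$ with probability tending to one, uniformly.*

*(ii) If $\limsup I<B$, there is $\gamma>0$ with the following property. For every inspection law and every procedure with budget $r$, some $H\in\mathcal H_p$ and some outlier law give*
$$P(\Delta_\mu\ge\gamma L)\ge\tfrac12-o(1).$$
*The same holds for the event $\Delta_F\ge\frac12-o(1)$.*

Above the boundary, the relative error of the MTTF is polynomially small. Below it, the MTTF is missed by a polynomially large factor, even if the inspection law is known. The laws used in (ii) have only $O(L+\log n)$ modes.

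### 3.2 The Minimax Rate

Write $x_-=\max\{-x,0\}$. Let $\mathcal U$ be the set of subharmonic functions $u$ on $\mathbb C$ with
$$u(v)\le B(\operatorname{Re}v)_-\ \text{ on }\mathbb C,\qquad u\le-\psi\ \text{ on }[1,\infty).$$
Put $\rho=-\sup_{u\in\mathcal U}u(0)$, so that $0\le\rho\le\psi(1)$.

**Theorem 2.** *Suppose that Assumption 1 holds with $\tau_0=0$ and that $N$ is bounded. There is a constant $C$ such that the following hold for each of the two losses.*

*(i) Algorithm 1 has loss at most $L^Cp^\rho$ with probability tending to one, uniformly.*

*(ii) For every inspection law, every procedure with budget $r$ has loss at least $L^{-C}p^\rho$ with probability at least $\frac12-o(1)$, under some $H\in\mathcal H_p$ and some outlier law.*

*(iii) Suppose $\psi(v)=(g-cv)_+$ on $[1,\infty)$ with $c>0$, and let $d=c+B$. Then $\rho=0$ if $g\le dE(c/d)$. Otherwise,*
$$\rho=\int_d^x\frac{(x^2-s^2)\,ds}{\sqrt{(s^2-c^2)(s^2-d^2)}},\qquad x^2=d^2+\frac{d\{g-dE(c/d)\}}{K(c/d)} .$$

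For clean full data, part (iii) applies with $g=N/2$ and $c=1/2$. When outliers are the binding constraint, it applies with $g=M$ and $c=1$.

## 4. Optimal Sample and Subsample Sizes

Call estimation *possible* or *impossible* when the conclusion of Theorem 1(i) or 1(ii), respectively, holds. Define
$$N^*=(2B+1)E\Big(\frac1{2B+1}\Big),\qquad R^*=\pi B,\qquad M^*=(B+1)E\Big(\frac1{B+1}\Big).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) Let $\tau_0=0$, and let $N,R,M$ converge to limits denoted by the same letters. Estimation is impossible if $N<N^*$, if $R<R^*$, or if $M<M^*$. It is possible in each of the following cases:*

- *$N>N^*$, $r=n$ and $\varepsilon=0$;*
- *$R>R^*$, and $N$ and $M$ are large enough in terms of $R$ and $B$;*
- *$M^*<M<\infty$, $N\ge2M-1$ and $R\ge2M-2$.*

*(ii) Let $\tau/\tau_0$ be bounded, and put $n_e=\min\{r,np,(p/\varepsilon)^2\}$. Estimation is possible if $\liminf\frac{\log n_e}{L\log L}>B$, and impossible if $\limsup\frac{\log n_e}{L\log L}<B$.*

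A fixed bound on the number of modes changes the answer.

**Proposition 1.** *Fix $k_0\ge2$, and restrict $\mathcal H_p$ to $k\le k_0$, both in the model and in Algorithm 1. Then Theorem 1 holds with $\psi(1)$ in place of $I$.*

| Critical value of | Unknown number of modes | At most $k_0$ modes |
|---|---|---|
| $N$, for $\tau_0=0$ | $(2B+1)E(1/(2B+1))$ | $2B+1$ |
| $R$, for $\tau_0=0$ | $\pi B$ | $2B$ |
| $M$, for $\tau_0=0$ | $(B+1)E(1/(B+1))$ | $B+1$ |
| $\log n_e$, for bounded $\tau/\tau_0$ | $BL\log L$ | $2BL$ |

**Remark 1.** Take clean data with $\tau_0=0$. Uniform subsampling amounts to replacing $n$ by $r$, so it needs $R\ge N^*$. A method that keeps all failures, such as RDCS, needs $R\ge N-1\ge N^*-1$. The function $E$ is strictly concave, with $E(0)=\pi/2$ and $E(1)=1$, which gives $N^*-1>\pi B$. Hence Algorithm 1 saves a power of $1/p$ over both when $N$ is large. For $b=2a$, the three exponents are about $4.58$, $3.58$ and $3.14$.

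**Remark 2.** The last row shows that very young units carry essential information about old age. With an unknown number of modes, losing them to truncation makes the required sample size superpolynomial in $1/p$.

## 5. Conclusion

Under Assumptions 1 and 2, a single index decides, away from its critical value, whether a poly-Weibull MTTF can be estimated uniformly from heavily censored data. Early-failure subsampling succeeds throughout the region above that value, including in the presence of outliers.

The proofs build on several known ideas. (i) The reduction to a hardest pair of laws follows Donoho and Liu (1991), and its combination with complex analysis follows Polyanskiy et al. (2017). (ii) Potential theory was used for extrapolation by Batenkov et al. (2019). (iii) The treatment of outliers in the lower bound is the one in Chen et al. (2018). (iv) Passing from a subharmonic function to an entire function of prescribed type is a method from Beurling–Malliavin multiplier theory.

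The results have limits. They concern worst-case exponents, so they do not give finite-sample constants. The lower bound on $r$ does not cover estimators that also use summaries of discarded records, such as counts by age. The generalized limited failure population model of Chan and Meeker (1999), fitted by Ruan et al. (2024), is a two-mode poly-Weibull model when its defective fraction is one. Our upper bounds do not cover defective fractions strictly between zero and one.

## References

Agassi, T., Keret, N. and Gorfine, M. (2024). Mastering rare event analysis: optimal subsample size in logistic and Cox regressions. arXiv:2406.13836.

Armitage, D. H. and Gardiner, S. J. (2001). *Classical Potential Theory*. Springer.

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35. arXiv:1806.09749.

Berger, J. O. and Sun, D. (1993). Bayesian analysis for the poly-Weibull distribution. *J. Amer. Statist. Assoc.* 88, 1412–1418.

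Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Chan, V. and Meeker, W. Q. (1999). A failure-time model for infant-mortality and wearout failure modes. *IEEE Trans. Reliab.* 48, 377–387.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19. arXiv:1605.09601.

Demiris, N., Lunn, D. and Sharples, L. D. (2015). Survival extrapolation using the poly-Weibull model. *Stat. Methods Med. Res.* 24, 287–301.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Keret, N. and Gorfine, M. (2023). Analyzing big EHR data: optimal Cox regression subsampling procedure with rare events. *J. Amer. Statist. Assoc.* 118, 2262–2275.

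Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5, 663–717.

Ohsawa, T. (1988). On the extension of $L^2$ holomorphic functions II. *Publ. Res. Inst. Math. Sci.* 24, 265–275.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. Conference on Learning Theory*.

Ruan, Y., Li, Z., Li, Z., Lin, D. K. J., Hu, Q. and Yu, D. (2024). Novel subsampling strategies for heavily censored reliability data. arXiv:2410.22751.

Wang, D., Wang, H. and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113, 829–844.

## Appendix: Proofs

Throughout, $L$ is large. The positive constants $C$ and $\gamma$ may change between lines and depend only on the constants in the hypotheses.

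Put $T=\tau p^{-1/a}$, so that $t=Te^{-z/a}$. Every $H\in\mathcal H_p$ is an entire function
$$H(z)=\sum_jm_je^{-(1+s_j)z},\qquad m_j>0,\quad s_j\in[0,B].$$
For real $z$, the hazard $h=-dH/dz$ is at most $(1+B)H$, and
$$H(z)\le2e^{-z+B(L-z)_+},\qquad H(z)\ge e^{-z}/2\ \text{ if }z\le L. \tag{1}$$
The function $\Psi$ is nonincreasing, 1-Lipschitz and at most $\frac12\log n$. It vanishes for $z\ge z_+$, and
$$e^{-\Psi(z)}=\min\big\{1,\ \max\{\varepsilon e^z,\ (e^z/n)^{1/2},\ r^{-1/2}\}\big\}. \tag{2}$$
For the output of Algorithm 1, write $D=\nabla\hat H-\nabla H$ and $A=\hat H+H$.

### A.1 Proof of Theorem 1(i)

We need four lemmas.

**Lemma 1.** *With probability $1-O(1/L)$, uniformly,*
$$|D(z)|\le L^Ce^{-z-\Psi(z)}\qquad(L\le z\le LV_0-w).$$

*Proof.* For $z\ge z_+$ the claim follows from (1), so consider $z\in\mathcal Z$.

First ignore the stopping rule. By (1), the expected number of clean failures retained under the first rule is at most $r'\int_L^{z_++w}e^zh\,dz=O(r'L^2)$. The outliers contribute at most $\varepsilon r'e^{z_++w}=O(r')$ under that rule. The second rule contributes at most $r'$. By Markov's inequality, the budget is reached with probability $O(1/L)$, so we may analyze the unstopped sample.

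For i.i.d. real pairs $(\xi_i,U_i)$, symmetrization and Doob's inequality give
$$\mathbb E\sup_t\Big|\frac1n\sum_i\xi_i1(U_i<t)-\mathbb E\,\xi_11(U_1<t)\Big|^2\le\frac{16\,\mathbb E\xi_1^2}{n}. \tag{3}$$
Let $y_H(t)$ be the probability that a clean unit is at risk at age $t$. On the window, $y_H\ge y_0e^{-2p}\ge y_0/2$. Apply (3) to the entry ages and to the exit ages, with $\xi_i=1(\text{retained})/\pi_i$ and $\mathbb E\xi_i^2\le n/r'$. With probability $1-O(1/L)$,
$$\sup_{(\tau_0,\tau]}|y_H/\hat Y-1|\le L^Cr^{-1/2}+C\varepsilon. \tag{4}$$

Let $\tilde\nabla$ be $\hat\nabla$ with $y_H$ in place of $\hat Y$. Clean failures have subdensity $y_Hh$, so $\mathbb E\tilde\nabla=\nabla H+O(\varepsilon)$. On a nonempty cell $\mathcal Z\cap[j,j+1]$ we have $\varepsilon\le e^{-j}$. There (3) bounds $\mathbb E\sup|\tilde\nabla-\mathbb E\tilde\nabla|^2$ by
$$\frac Cn\,e^{-j}\max\{1,ne^{-j}/r'\}.$$
Chebyshev's inequality over the $O(L^2)$ cells, together with (2), gives $|\tilde\nabla-\nabla H|\le L^Ce^{-z-\Psi}$ on $\mathcal Z$ with probability $1-O(1/L)$.

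In particular $\tilde\nabla\le L^Ce^{-z}$, so (4) and (2) give the same error bound for $\hat\nabla$. The true $H$ is a candidate in the fitting step, and the triangle inequality finishes the proof. ∎

**Lemma 2.** *Let $0<z_1=O(L)$ and $\delta\ge e^{-O(L)}$. Suppose that $A(z_1)\le\delta$ and $|D|\le\delta(1+A)$ on $[-2\log L,z_1]$. Then both losses are at most $L^C\delta$.*

*Proof.* Since $A$ decreases in $z$, summing $O(L)$ increments gives $|\hat H-H|\le\delta'(1+A)$ for $z\ge-2\log L$, with $\delta'=O(L\delta)$.

By (1), $\tau/2\le\mu\le CT$ on $\mathcal H_p$, so both losses are always $O(L)$. We may therefore assume that $\delta'$ is below a small constant. Then $\min\{H,\hat H\}\ge(3A-1)/8$, and
$$|e^{-\hat H}-e^{-H}|\le C\delta'e^{-H/4}\qquad(z\ge-2\log L).$$
Multiplying age by $4^{1/a}$ multiplies $H$ by at least 4. Hence $\int e^{-H/4}dt\le4^{1/a}\mu(H)$.

For $z<-2\log L$, (1) shows that both survival functions are at most $e^{-L^2/2}$, and that their integrals in $t$ are $O(\tau e^{-L^2/4})$. These terms are negligible. ∎

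For a measure $\lambda$ on a compact interval $J\subset(0,\infty)$, define the Green potential of the right half-plane,
$$G_\lambda(z)=\int\log\Big|\frac{z+\xi}{z-\xi}\Big|\,d\lambda(\xi)=\int\operatorname{artanh}\frac{2\xi\operatorname{Re}z}{\xi^2+|z|^2}\,d\lambda(\xi). \tag{5}$$
We use a classical fact about reduced functions (Armitage and Gardiner, 2001, Chapter 5). For continuous $\varphi\ge0$ on $J$, there is a least nonnegative superharmonic function on the right half-plane that dominates $\varphi$ on $J$. It is a potential $G_\lambda$ with $\lambda$ carried by $J$, and it equals $\varphi$ on the support of $\lambda$.

Call this $\lambda$ *extremal*, and put
$$\Gamma(\varphi,J)=G_\lambda'(0)=\int\frac2\xi\,d\lambda(\xi).$$
By minimality, $\Gamma(\varphi,J)$ is the least *cost* $\int2\xi^{-1}d\lambda$ among measures on $J$ whose potential dominates $\varphi$. It is unchanged when $(\varphi,J)$ is replaced by $(L\varphi(\cdot/L),LJ)$.

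**Lemma 3.** *The measure $\omega_V$ is positive with mass $1/K(1/V)$. Its potential satisfies $G_{\omega_V}(v)\le2/v$ for $v>0$, with equality on $[1,V]$. If $\varphi$ is the positive part of a continuous, concave, nonincreasing function, then*
$$\Gamma(\varphi,[1,V_1])=\max_{1<V\le V_1}\int\varphi\,d\omega_V .$$

*Proof.* Let $K,E$ have modulus $1/V$, and let $K',E'$ have the complementary modulus. Positivity follows from $E\ge(1-V^{-2})K$. Put $\Omega(v)=\sqrt{(1-v^2)(V^2-v^2)}$, with $\Omega(0)=V$ and cuts $\pm[1,V]$. We use the standard integrals
$$\int_1^V\frac{dv}{|\Omega|}=\frac{K'}V,\quad\int_1^V\frac{dv}{v^2|\Omega|}=\frac{E'}V,\quad\int_V^\infty\frac{dv}{|\Omega|}=\frac KV,\quad\int_V^\infty\frac{dv}{v^2|\Omega|}=\frac{K-E}V .$$
The first two and Legendre's relation $KE'+EK'-KK'=\pi/2$ give the mass. Stieltjes inversion gives
$$\int\frac{2\xi\,d\omega_V(\xi)}{\xi^2-v^2}=-\frac2{v^2}+\frac{2V(v^{-2}-1+E/K)}{\Omega(v)},$$
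because the right side is even, regular at zero, vanishes at infinity and has the correct jumps. On the real axis, its real part is $G_{\omega_V}'$. Thus $G_{\omega_V}-2/v$ is constant on $[1,V]$, and the last two integrals show that the constant is zero. The maximum principle then gives $G_{\omega_V}\le\operatorname{Re}(2/v)$ in the half-plane.

Let $\lambda$ be extremal for $\varphi$. The case $\lambda=0$ is trivial. For every $V\le V_1$,
$$\int\varphi\,d\omega_V\le\int G_\lambda\,d\omega_V=\int G_{\omega_V}d\lambda\le\int\frac2\xi\,d\lambda, \tag{6}$$
with equality if the support of $\lambda$ is $[1,V]$.

It remains to show that the support has this form. To the left of the support, $G_\lambda$ strictly increases and $\varphi$ does not increase, so the support starts at 1. On a gap in the support, $G_\lambda$ is strictly convex, $\varphi$ is concave, and the two agree at both ends. This contradicts $G_\lambda\ge\varphi$. Finally, the support is not a single point, since $G_\lambda$ is finite on it. ∎

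Put $V_1=\min\{V_0,N+2\}$. Since $\psi$ vanishes beyond $N$, Lemma 3 gives
$$I=\Gamma(\Psi,[L,LV_1]). \tag{7}$$

**Lemma 4.** *(a) Translating $\varphi$ and $J$ toward zero, within $(0,\infty)$, does not decrease $\Gamma$.*

*(b) Let $J=[L,L+W]$ and $J'=[L',L'+W']$, where $L'=L+O(\log L)$, $W'=W+O(1)$, and $W,W'$ are bounded away from zero. Let $\chi:J\to J'$ be the increasing affine bijection. If $\varphi'\circ\chi=\varphi+O(\log L)$, then*
$$\Gamma(\varphi',J')=(1+o(1))\Gamma(\varphi,J)+o(1).$$

*Proof.* (a) Translate the extremal measure back to the right. Its cost decreases, and its potential at corresponding points increases.

(b) Let $\lambda$ be extremal on $J$, with cost $\Gamma$, and push it forward by $\chi$. The new cost is $(1+o(1))\Gamma$. In the kernel, $\log(z+\xi)$ changes by $O(\xi^{-1}\log L)$ and $\log|z-\xi|$ changes by $O(1/W)$. Also $\lambda(J)\le(L+W)\Gamma/2$. So the new potential falls short of $\varphi'$ by at most
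$$C\{(1+\Gamma)\log L+\Gamma L/W\}.$$
By Lemma 3, dominating the constant 1 on $J'$ costs $1/(L'K_*)$, where $K_*=K(L'/(L'+W'))$. We have $WK_*\to\infty$, since either $W\ge\sqrt L$ or the modulus tends to one. The shortfall therefore costs $o(1+\Gamma)$. The reverse inequality is symmetric. ∎

*Proof of Theorem 1(i).* Work on the event of Lemma 1. Let $z_1=L-L/(2+2B)$, so that $A(z_1)\le4\sqrt p$ by (1). For $z_0\in[-2\log L,z_1]$, define
$$Q(z)=\frac{e^zD(z_0+z)}{1+A(z_0)} .$$
The coefficients of $H$ and $\hat H$ are positive, so
$$|Q(z)|\le e^{B(\operatorname{Re}z)_-}\qquad(z\in\mathbb C). \tag{8}$$
Unless $Q\equiv0$, the function $-\log|Q|$ is thus nonnegative and superharmonic on the right half-plane. On $[L-z_0,LV_1-w-z_0]$ it dominates $(\Psi(\cdot+z_0)-C\log L)_+$. Hence it dominates the corresponding extremal potential $G_\lambda$.

By (7) and Lemma 4, the cost of $\lambda$ is at least $B+2\delta$ for a fixed $\delta>0$. Here part (b) covers $z_0\le0$, and part (a) then covers $z_0>0$.

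The support of $\lambda$ lies to the right of $L/(2+2B)$. For a small fixed $\theta>0$, (5) and $\operatorname{artanh}x\ge x$ therefore give
$$\log|Q(z)|\le-(B+\delta)\operatorname{Re}z\qquad(|z|=\theta L,\ \operatorname{Re}z\ge0).$$
Use (8) on the other half of this circle. The sub-mean-value inequality yields $\log|Q(0)|\le-\delta\theta L/\pi$. Thus $|D(z_0)|\le p^\gamma(1+A(z_0))$, and Lemma 2 applies. ∎

### A.2 Proof of Theorem 1(ii)

Let $\kappa=a\log q_1$ and $S=[L-\kappa,LV_0+\kappa]$. The law of a clean record depends only on the hazard on $S$. For a finite signed measure $\nu=\nu^+-\nu^-$ on $[0,B]$, put $Q_\nu(z)=\int e^{-sz}d\nu(s)$ and
$$H_0(z)=e^{-z}+\int\frac{e^{-(1+s)z}}{1+s}\,d\nu^-(s),\qquad H_1(z)=e^{-z}+\int\frac{e^{-(1+s)z}}{1+s}\,d\nu^+(s).$$
Their hazards satisfy $h_1-h_0=e^{-z}Q_\nu$.

**Lemma 5.** *Suppose that $\int e^{-s(L-\kappa)}d|\nu|\le1$ and $|Q_\nu|\le L^{-3}e^{-\Psi}$ on $S$. Then $p\le H_i(L)\le2p$ for $i=0,1$. For every inspection law, there are outlier laws for $H_0$ and $H_1$ such that the two output distributions of any procedure with budget $r$ are within $o(1)$ in total variation.*

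*Proof.* The first claim is immediate, and $e^{-z}\le h_i\le2e^{-z}$ on $S$.

Split $S\cap[0,\log n]$ into $S_1,S_2,S_3$ according to which of the three terms in the maximum in (2) is largest. Add the rest of $S$ to $S_2$. Change $h_0$ into $h_1$ on $S_1$, then on $S_2$, then on $S_3$. Let $P_0,P_1,P_2,P_3$ be the successive laws of a clean record. We may generate each lifetime as the first point after entry of a Poisson process whose intensity is the hazard.

*Outliers.* Coupling the Poisson processes gives
$$\mathrm{TV}(P_0,P_1)\le\int_{S_1}|h_1-h_0|\le L^{-3}\varepsilon\log n\le\varepsilon.$$
Hence there are outlier laws $O_0,O_1$ with $(1-\varepsilon)P_0+\varepsilon O_0=(1-\varepsilon)P_1+\varepsilon O_1$. To obtain them, add to each side the excess of the other, and pad both with a common measure.

*Sample size.* The squared Hellinger distance between $P_1$ and $P_2$ is at most
$$\int_{S_2}(\sqrt{h_1}-\sqrt{h_0})^2\le L^{-6}(1+\log n)/n=o(1/n).$$
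Mixing both laws with $O_1$ does not increase it. The laws of the two full datasets are therefore within $o(1)$.

*Subsample size.* On $S_3$ we have $|h_1/h_0-1|\le L^{-3}r^{-1/2}$, and $\int_Sh_0=O(p)$. Let $P,P'$ be the mixtures of $P_2,P_3$ with $O_1$. The censored-data likelihood then gives $|dP/dP'-1|\le\delta:=CL^{-3}r^{-1/2}$.

At step $i$, the outcome is either the record or a blank. Condition on the past, and let $\bar\pi,\bar\pi'$ be the probabilities of retention under $P,P'$. The $\chi^2$ divergence of this outcome is at most
$$\delta^2\bar\pi'+\delta^2\frac{\min\{\bar\pi',1-\bar\pi'\}^2}{1-\bar\pi'}\le2\delta^2\bar\pi'\le4\delta^2\bar\pi.$$
By the chain rule, the total Kullback–Leibler divergence is at most $4\delta^2r=o(1)$. Pinsker's inequality and the triangle inequality finish the proof. ∎

**Reduction to finitely many modes.** In the main constructions, $\nu$ will consist of a density of total variation at most $L^{-4}$ and at most one atom. Both hypotheses of Lemma 5 will hold with $L^{-4}$ in place of $1$ and $L^{-3}$.

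Replace the positive and negative parts of the density by their Gaussian quadratures with $C(L+\log n)$ nodes. Their masses are preserved. By Taylor's theorem, $Q_\nu,H_0,H_1$ change by at most $p/n$ on $|z|\le2L+\log n$, if $C$ is large. For larger real $z$, we have $\Psi=0$, $|Q_\nu|\le2L^{-4}$ and $H_i\le p/n$. Since $e^{-\Psi}\ge n^{-1/2}$, Lemma 5 still applies, and now $H_0,H_1\in\mathcal H_p$.

**Lemma 6.** *Let $0\le B'\le B$. Let $u$ be subharmonic on $\mathbb C$, with $u(z)\le B'(\operatorname{Re}z)_-$ everywhere and $u\le-\Psi$ on $S$. Let $z_*\in[-\kappa,L/2]$ satisfy $u(z_*)\ge-O(L)$. Then there is a real function $\sigma$ on $[0,B'+6/L]$, with $|\sigma|\le L^C$, whose transform $Q(z)=\int e^{-sz}\sigma(s)ds$ satisfies*
$$Q\ge0\text{ on }\mathbb R,\qquad Q\le L^Ce^{-\Psi}\text{ on }S,\qquad\int_{z_*-1}^{z_*+1}Q\ge L^{-C}e^{u(z_*)}.$$

*Proof.* We use the Ohsawa–Takegoshi extension theorem in the following form (Ohsawa, 1988). For subharmonic $u$ with $u(z_*)>-\infty$, there is an entire function $f$ with
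$$|f(z_*)|^2=e^{u(z_*)},\qquad\int_{\mathbb C}\frac{|f|^2e^{-u}}{(1+|z-z_*|^2)^2}\,dx\,dy\le C_0,$$
where $C_0$ is an absolute constant. Averaging over a disc of radius $\varrho\le1$ gives
$$|f(z)|^2\le C\varrho^{-2}(1+|z-z_*|)^4\exp\Big(\sup_{|\zeta-z|\le\varrho}u(\zeta)\Big). \tag{9}$$
Define
$$Q(z)=f(z)\overline{f(\bar z)}\Big(\frac{1-e^{-z/L}}{z/L}\Big)^6 .$$
This entire function is nonnegative on $\mathbb R$. By (9) with $\varrho=1$,
$$|Q(z)|\le L^C(1+|z|)^{-2}e^{(B'+6/L)(\operatorname{Re}z)_-}.$$
Fourier inversion on the imaginary axis and the Paley–Wiener theorem give $\sigma$.

For $z\in S$, the disc of radius $w$ about $z$ has a radius contained in $S$. On that radius, $u\le-(\Psi(z)-w)_+$, and on the whole disc, $u\le0$. In the slit disc, the harmonic measure of the circle from a point within $\varrho$ of the center is $O(\sqrt\varrho)$. Take $\varrho=L^{-4}$. Since $\Psi=O(L^2)$, we get $u\le-\Psi(z)+O(1)$ within $\varrho$ of $z$. Now (9) gives the bound on $S$.

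Finally, $Q(z_*)\ge e^{u(z_*)}/C$, and $|Q|\le L^C$ on $|z-z_*|\le3$. So a Taylor polynomial of degree $O(L)$ approximates $Q$ within $e^{u(z_*)-L}$ on $[z_*-1,z_*+1]$. For a polynomial of degree $m\ge1$ on this interval, Nikolskii's inequality bounds the supremum norm by $Cm^2$ times the $L^1$ norm. This proves the last claim. ∎

*Proof of Theorem 1(ii).* Let $\lambda$ be extremal for $\Psi$ on $[L-\kappa,LV_1+\kappa]$. By (7) and Lemma 4, its cost is at most $B'-\delta$ for fixed $B'<B$ and $\delta>0$. By (5), there is a fixed $\theta\in(0,1/2)$ such that
$$0\le G_\lambda(x+iy)\le G_\lambda(x)\le B'x\qquad(0\le x\le\theta L).$$
Set $u=-G_\lambda$ on the right half-plane and $u=-B'\operatorname{Re}z$ on the left. In the strip $|\operatorname{Re}z|<\theta L$, the expression (5) is harmonic and odd in $\operatorname{Re}z$, and $u=\max\{-G_\lambda,-B'\operatorname{Re}z\}$. Hence $u$ is subharmonic on $\mathbb C$. Also $u\le-\Psi$ on $S$.

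Apply Lemma 6 at $z_*=\theta L$, where $u(z_*)\ge-B'\theta L$. With the resulting $\sigma$ and $Q$, define
$$\nu=m\delta_B-\frac{\sigma(s)}{B-s}\,ds,\qquad m=\int\frac{e^{(B-s)(L-\kappa)}}{B-s}\,\sigma(s)\,ds .$$
The atom $\delta_B$ is a failure mode of shape $b$, and the density will conceal it. Direct integration gives
$$Q_\nu(z)=\int_z^{L-\kappa}e^{B(\zeta-z)}Q(\zeta)\,d\zeta .$$
Since $\Psi$ is nonincreasing, $|Q_\nu|\le L^Ce^{-\Psi}$ on $S$. The density has total variation at most $L^C$, and $|m|e^{-B(L-\kappa)}\le L^C$. Since $Q\ge0$,
$$m\ge Q_\nu(0)-L^C\ge L^{-C}e^{(B-B')\theta L}-L^C .$$

Multiply $\nu$ by a sufficiently negative power of $L$, and reduce to finitely many modes. Then Lemma 5 applies, and for a fixed $\gamma>0$,
$$H_0(z)\le2e^{-z}\ \ (z\ge0),\qquad H_1(z)\ge p^{-\gamma}e^{-(1+B)z}\ \ (z\in\mathbb R).$$
It follows that $\mu(H_0)\ge e^{-2}T$ and $\mu(H_1)\le Cp^{\gamma/b}T$. At $z=\gamma L/(2+2B)$, the two distribution functions tend to 0 and 1.

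For either loss, an estimate within less than half the separation of the two laws identifies the correct one. By Lemma 5, this fails with probability at least $\frac12-o(1)$ under one of them. ∎

### A.3 Proof of Theorem 2

*(i)* Work on the event of Lemma 1. Put $L'=L+2\log L$ and $z_1=L+\log n$. For $z_0\in[-2\log L,z_1]$, let
$$Q(z)=\frac{L^{-C}e^zD(z_0+z)}{1+A(z_0)}.$$
Then (8) holds. Because $\Psi$ is nonincreasing and 1-Lipschitz, $|Q|\le e^{-\Psi}$ on $[L',\infty)$ if $C$ is large.

Since $N$ is bounded, the function $\log|Q(L'v)|/L'$ belongs to $\mathcal U$ after subtracting $O(\log L/L)$. Hence $|Q(0)|\le L^Cp^\rho$. Also $A(z_1)\le4p/n\le p^\rho$, so Lemma 2 applies.

*(ii)* Choose $u\in\mathcal U$ with $u(0)\ge-\rho-1/L$, and put $B'=B-6/L$. For a large constant $C$, the function
$$(B'/B)\,L\,u\big((z+\kappa)/L\big)-C$$
satisfies the hypotheses of Lemma 6. Its value at $z_*=-\kappa$ is at least $-\rho L-O(1)$.

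Take $d\nu=L^{-C}\sigma\,ds$ with $C$ large. Then
$$H_1(z)-H_0(z)=\int_z^\infty e^{-\zeta}Q_\nu(\zeta)\,d\zeta$$
is nonnegative everywhere. It is at least $L^{-C}p^\rho$ on $[-\kappa-2,-\kappa-1]$, where both $H_i$ are bounded. Both means have order $T$. So the two laws are separated by $L^{-C}p^\rho$ in each loss.

Reduction to finitely many modes changes these separations by at most $L^Cp/n+O(e^{-L^2/4})$. This is negligible, because $p^\rho\ge n^{-1/2}$ and $N$ is bounded. Lemma 5 completes the proof.

*(iii)* Suppose $g>dE(c/d)$, so that $x>d$. Let $\rho_0$ be the stated integral. On the first quadrant, define
$$Z(s)=\frac{s^2-x^2}{\sqrt{(s^2-c^2)(s^2-d^2)}},\qquad Z(\infty)=1 .$$
The definitions of $x$ and $\rho_0$ say that
$$\int_0^cZ\,ds=g,\qquad\int_d^xZ\,ds=-\rho_0. \tag{10}$$

As a function of $s^2$, $Z$ is a Schwarz–Christoffel map whose one critical point lies in $(c^2,d^2)$. It maps the quadrant conformally onto the upper half-plane minus a ray $[iY,i\infty)$, with $Y>0$. With $V'=x^2/(cd)$, the boundary correspondence is as follows:

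- $(d,\infty)$ maps to $(-\infty,1)$, with $Z(x)=0$;
- $(c,d)$ maps to the two sides of the ray, with the larger values of $s$ on its left side;
- $(0,c)$ maps to $(V',\infty)$;
- the positive imaginary axis maps to $(1,V')$.

Let $W$ be the inverse map. Put
$$U(v)=-\rho_0+c\operatorname{Re}v-\operatorname{Re}\int_0^vW,$$
and extend it by $U(\bar v)=U(v)$. Integration by parts gives $\int_0^vW=vW(v)-\int_x^{W(v)}Z$. By (10), $U=0$ on the two rays $\pm[iY,i\infty)$, and $U=cv-g$ on $[1,V']$.

The function $U$ is continuous. It is harmonic off these three sets, because $W$ is real on the rest of the real axis. In the upper half-plane, its horizontal and vertical derivatives are $c-\operatorname{Re}W$ and $\operatorname{Im}W$. The boundary correspondence shows that the normal derivative jumps upward across each of the three sets. So $U$ is subharmonic.

At infinity, $W=c+O(|v|^{-2})$ on the right and $W=d+O(|v|^{-2})$ on the left. Thus $U-B(\operatorname{Re}v)_-\to0$. On $[0,iY]$, $U$ increases to zero. The maximum principle in each half-plane now gives $U\le B(\operatorname{Re}v)_-$. Moreover, $U\le cv-g$ on $[V',\infty)$, since $W\ge0$ there. Hence $U\in\mathcal U$.

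For any $u\in\mathcal U$, the difference $u-U$ is subharmonic off the three sets. Its upper limit is at most zero on them and at infinity. Therefore $u\le U$, and $\rho=-U(0)=\rho_0$.

Finally, $\rho$ is nonnegative and nondecreasing in $g$, and $\rho_0\to0$ as $g\downarrow dE(c/d)$. This settles the remaining case. ∎

### A.4 Proof of Theorem 3

*(i)* For $c>0$, put $d=c+B$ and $g^*=dE(c/d)$. Let $\lambda$ have density
$$\frac1\pi\sqrt{\frac{d^2-c^2\xi^2}{\xi^2-1}}\qquad(1<\xi<d/c).$$
Stieltjes inversion gives
$$\int\frac{2\xi\,d\lambda(\xi)}{\xi^2-v^2}=\sqrt{\frac{d^2-c^2v^2}{1-v^2}}-c .$$
Setting $v=0$ shows that the cost of $\lambda$ is $B$. Integrating from zero shows that $G_\lambda=g^*-cv$ on $[1,d/c]$ and $G_\lambda\ge(g^*-cv)_+$ beyond.

The chain (6) now shows that the profile $(g^*-cv)_+$ has index exactly $B$. The profile $(g-cv)_+$ is at least $g/g^*$ times this profile if $g>g^*$, and at most that multiple if $g<g^*$. Its index therefore lies strictly on the corresponding side of $B$.

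By Lemma 3, the index is monotone in the profile and Lipschitz for the uniform norm. Taking $(g,c)=(N/2,1/2)$ and $(g,c)=(M,1)$ in Theorem 1 proves the claims about $N^*$ and $M^*$.

For the subsample size, $\psi\le R/2$ and $K\ge\pi/2$ give $I\le R/\pi$. Conversely, if $N\ge R+V$ and $M\ge R/2+V$, then $\psi=R/2$ on $[1,V]$. In that case $I\ge R/\{2K(1/V)\}$, which tends to $R/\pi$ as $V\to\infty$.

*(ii)* Here $V_0-1$ has order $1/L$. Thus $K(1/V_0)=\frac12\log L+O(1)$, and $\psi=\psi(1)+O(1/L)$ on the window. Since $\psi(1)=(\log n_e)_+/(2L)$, Lemma 3 gives
$$I=(1+o(1))\frac{(\log n_e)_+}{L\log L}+o(1).$$
The claim follows from Theorem 1. ∎

### A.5 Proof of Proposition 1

Lemma 1 holds unchanged for the restricted class. The function $Q(z)=e^zD(z)$ is now a sum of at most $2k_0$ exponentials with exponents in $[-B,0]$. It satisfies $|Q|\le L^Cp^{\psi(1)}$ on $J'=[L,L+w]$.

For such a sum and any interval $J\supset J'$, the Turán–Nazarov inequality (Nazarov, 1994) states that
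$$\sup_J|Q|\le e^{B|J|}\big(C|J|/|J'|\big)^{2k_0-1}\sup_{J'}|Q|.$$
Taking $J=[-2\log L,L+w]$ gives $|D|\le L^Cp^{\psi(1)-B}$ on $J$. If $\liminf\psi(1)>B$, Lemma 2 applies with $z_1=L$ and $\delta=p^\gamma$ for a small $\gamma>0$.

If $\limsup\psi(1)<B$, choose $0<\gamma<B-\limsup\psi(1)$ and set $\nu=p^{-\gamma}\delta_B$. On $S$,
$$Q_\nu\le Cp^{B-\gamma}\le L^{-3}e^{-\Psi},$$
so Lemma 5 applies. The two laws have one and two modes, and they are separated exactly as in the proof of Theorem 1(ii). ∎
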